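# A Square-Root Union Bound for the Unfairness of Binary Classifiers with Weakly Dependent Attributes

Claude

*Autonomous unpublished manuscript*

## Abstract

Sabato & Yom-Tov (2020) measure the unfairness of a classifier, for one protected attribute, by the smallest fraction of the population that must be set aside for equalized odds to hold on the rest. We ask whether these fractions obey a union bound. If each of several attributes requires setting aside only a few people, can one small set serve all of them? The plain union bound fails by an unbounded factor, even for two independent binary attributes. We prove that for binary classifiers it holds with a square root. Suppose that the separate unfairness values sum to $U$, and that, given the true label, changing the value of one attribute changes the joint likelihood of the others by a factor of at most $\kappa$. Then it suffices to set aside a fraction $45\sqrt{\kappa U}$. This holds for any number of attributes, any number of values, and any group sizes. It is tight up to a universal constant whenever $\kappa U\le 1$. If a third prediction, such as abstention, is allowed, then no bound $CU^c$ with universal constants $C,c>0$ holds, even for three independent attributes.

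## 1. Introduction

Suppose that a bank's loan classifier is audited twice, once for religion and once for age. Each audit reports the `unfairness` of Sabato & Yom-Tov (2020), which counts the customers who must be treated as exceptions if the classifier is to satisfy *equalized odds* (Hardt et al., 2016) on everyone else. The first audit reports at most 0.02%, and the second reports zero. The bank agrees to review enough cases by hand that the remaining decisions are fair in both respects. How many cases must it review?

It is tempting to add the two figures, since both are fractions of the same population. However, setting people aside to equalize the error rates of the religious groups also changes the error rates of the age groups. Correcting those disturbs the religious groups again. In Section 3 we give an example with these audit results in which the answer is 1%, although the two attributes are independent.

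We call the smallest fraction that serves all the attributes at once the *joint unfairness*, and denote it by `joint`. Let $U$ be the sum of the separate unfairness values. We address the following questions:

- Does a small $U$ force a small `joint`, however many attributes and groups there are?
- How does the answer change when some attributes are partial proxies for others?
- Does it matter that the classifier is binary?

We measure dependence between the attributes by a likelihood ratio $\kappa\ge1$, the *proxy strength*. It is a property of the population alone, and it equals 1 when the attributes are independent given the true label. Our main result determines the worst case up to a universal constant. For all $\kappa\ge 1$ and $u>0$,

$$\tfrac1{18}\min\{1,\sqrt{\kappa u}\}\;\le\;\sup\,\texttt{joint}\;\le\;45\sqrt{\kappa u},\tag{1}$$

where the supremum is over all populations of proxy strength at most $\kappa$, with any number of attributes, and all binary classifiers with $U\le u$. When the overall false positive rate (FPR) and false negative rate (FNR) are bounded away from 0 and 1, the upper bound improves to $O(\kappa U)$. In contrast, with three possible predictions and three independent many-valued attributes, `joint` can be at least of order $1/\log^3(1/U)$.

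**Paper structure.** Related work is reviewed next. Section 2 fixes the notation, and Section 3 defines the joint unfairness. Section 4 presents the upper bound, which is proved in Appendix A. The lower bounds are proved in Section 5. Section 6 discusses limitations and open questions.

### Related work

The `unfairness` measure was defined by Sabato & Yom-Tov (2020) for a single attribute. It is an instance of the mixture index of fit of Rudas et al. (1994). Sabato et al. (2025) extend it to multiclass classifiers, and handle several attributes by taking their Cartesian product. This imposes fairness on every intersection of groups, which fairness for each attribute does not imply (Kearns et al., 2018). We study the weaker requirement that each attribute be treated fairly, as considered, for instance, by Yang et al. (2020).

The closest fairness result that we know is due to Molina & Loiseau (2022). They bound a ratio-based intersectional unfairness by the sum of its marginal versions, if the attributes are independent both unconditionally and given the *prediction*. Their more general bounds also depend on how the classifier couples the attributes. We bound a different quantity, and place no restriction on the binary classifier.

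In observational studies, discarding units to equalize several marginal distributions is known as matching with fine balance (Rosenbaum et al., 2007; Zubizarreta et al., 2014). Hochbaum et al. (2020) study the complexity of finding a largest balanced selection. Tarr & Imai (2021) relate a relaxation of this problem to hinge-loss minimization, and our proof starts from the same duality. The general error bound of Hoffman (1952) applies to such linear programs, but its constant depends on the constraint matrix, and hence on the attributes.

Repairing nearly correct marginals is also studied for almost $k$-wise independence (Alon et al., 2003; O'Donnell & Zhao, 2018) and approximate resilience (Dachman-Soled et al., 2015). Those repairs may add mass or change function values, whereas here mass can only be removed. We know of no earlier bound on the removed mass that is uniform over the classifier and over the number and sizes of the groups.

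## 2. Setting and Notations

A random individual has a true label $Y\in\{0,1\}$, a predicted label $\hat Y$, and attributes $G=(G_1,\dots,G_d)$, each with finitely many values. Except in Section 5.2, $\hat Y\in\{0,1\}$. A *group* is a pair $(i,g)$, and consists of the individuals with $G_i=g$. We write $G_{-i}$ for all the attributes except the $i$th. The overall FPR and FNR are

$$\alpha^y_{\rm all}:=\mathbb P[\hat Y\ne y\mid Y=y],\qquad y\in\{0,1\}.$$

Conditioning events of probability zero are ignored throughout. We write $x_+:=\max\{x,0\}$ and $x_-:=\max\{-x,0\}$. A function of $G$ is *additive* if it has the form $c+\sum_i\varphi_i(G_i)$.

The population has *proxy strength at most* $\kappa$ if, for all $y,i,g,g'$ and $x$,

$$\mathbb P[G_{-i}=x\mid G_i=g,\,Y=y]\le\kappa\,\mathbb P[G_{-i}=x\mid G_i=g',\,Y=y].\tag{2}$$

For example, suppose that the law of $G$ given each label is proportional to $\exp(\sum_i h_i(g_i)+\sum_{\{i,j\}}h_{ij}(g_i,g_j))$, where $\sum_{j\neq i}\max|h_{ij}|\le J$ for every $i$. Then Eq. (2) holds with $\kappa=e^{4J}$, regardless of $d$ and of the group sizes.

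## 3. Quantifying Joint Unfairness

An *exclusion* is a random variable $N\in\{0,1\}$, jointly distributed with $(Y,\hat Y,G)$. Individuals with $N=1$ are *excluded*, and the others are *kept*. An exclusion is *valid for attribute $i$* if $\hat Y$ and $G_i$ are independent given $Y$ and the event $N=0$. In other words, equalized odds holds on the kept population. The measure of Sabato & Yom-Tov (2020, Section 3), in which $N$ indicates the nuisance component, is

$$\texttt{unfairness}_i:=\min\{\mathbb P[N=1]: N\text{ is valid for attribute }i\}.$$

We define

$$\texttt{joint}:=\min\{\mathbb P[N=1]: N\text{ is valid for every attribute}\},\qquad U:=\sum_{i=1}^d\texttt{unfairness}_i .$$

The minima exist, since validity is a closed condition on the probabilities $\mathbb P[N=0\mid Y,\hat Y,G]$. Clearly $\texttt{joint}\ge\max_i\texttt{unfairness}_i$.

The two true labels do not interact. If $\texttt{joint}^y$ and $U^y$ denote the same quantities conditioned on $Y=y$, then

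$$\texttt{joint}=\sum_y\mathbb P[Y=y]\,\texttt{joint}^y,\qquad U=\sum_y\mathbb P[Y=y]\,U^y.\tag{3}$$

We therefore usually fix $y$ and leave the conditioning implicit. Let $H$ be the indicator of the less frequent prediction, and call the individuals with $H=1$ *flagged*. Denote

$$a:=\mathbb P[H=1]\le\tfrac12,\qquad w_{i,g}:=\mathbb P[G_i=g],\qquad b_{i,g}:=\mathbb P[H=1\mid G_i=g].$$

Excluding all the flagged individuals is valid for every attribute, so $\texttt{joint}^y\le a$.

Consider an optimal exclusion for attribute $i$, and let $\alpha$ be the flagged rate among the kept individuals. If a fraction $\eta_g$ of group $(i,g)$ is excluded, then $|b_{i,g}-\alpha|\le\eta_g$. Hence both $\sum_g w_{i,g}|b_{i,g}-\alpha|$ and $|a-\alpha|$ are at most the excluded mass. Summing over the attributes gives

$$\delta:=\sum_{i,g}w_{i,g}\,|b_{i,g}-a|\le 2U^y.\tag{4}$$

In the binary examples below we specify only the law of $(H,G)$. To obtain a classifier, let $Y$ be an independent fair coin, and let $\hat Y\ne Y$ exactly when $H=1$. The FPR and the FNR then both equal $a$.

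**Example 3.1.** Let $a\in(0,\frac12)$, and let $G_1\sim\mathrm{Bernoulli}(a)$ and $G_2\sim\mathrm{Bernoulli}(2a)$ be independent. Individuals are flagged with the following probabilities.

| | $G_2=0$ | $G_2=1$ |
|---|---|---|
| $G_1=0$ | $a/(1-a)$ | $0$ |
| $G_1=1$ | $0$ | $1$ |

Both groups of $G_2$ have flagged rate $a$, so $\texttt{unfairness}_2=0$. The group $G_1=1$ has rate $2a$, which exceeds the rate of the group $G_1=0$. Excluding some of its flagged members equalizes the two rates, so $\texttt{unfairness}_1\le2a^2$.

Now let $N$ be valid for both attributes. If it keeps no flagged individuals, it excludes a mass of at least $a$. Otherwise, let $\alpha>0$ be the flagged rate among the kept individuals. The kept mass of any group is its kept flagged mass divided by $\alpha$. The groups $G_1=1$ and $G_2=1$ have the same flagged members, so their kept masses are equal. Their original masses are $a$ and $2a$, so again at least $a$ is excluded. Thus

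$$U\le 2a^2\qquad\text{and}\qquad\texttt{joint}=a.$$

Taking $a=0.01$ gives the figures in the introduction.

## 4. Upper-bounding the Joint Unfairness

Fix $y$, and suppose that $a>0$. We look for an exclusion that leaves every group with flagged rate exactly $a$. Define

$$R:=\frac{H-a}{a}.$$

Then $R=-1$ on unflagged individuals, and $R=(1-a)/a\in[1,1/a]$ on flagged ones. Let $\theta(H,G)$ be the probability of keeping an individual. The best exclusion of this kind solves the linear program

$$\max_{0\le\theta\le1}\ \mathbb E[\theta]\quad\text{subject to}\quad\mathbb E\big[\theta R\,\mathbf 1_{G_i=g}\big]=0\ \text{ for every group }(i,g).\tag{5}$$

Every feasible $\theta$ defines an exclusion that is valid for all the attributes. The following bound is attained by choosing, for each label, the better of two exclusions: the solution of Eq. (5), and the exclusion of all flagged individuals.

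**Theorem 4.1.** *Suppose that the population has proxy strength at most $\kappa$ and that the classifier is binary. Let $a^y:=\min\{\alpha^y_{\rm all},1-\alpha^y_{\rm all}\}$. Then*

$$\texttt{joint}\;\le\;\sum_{y:\,a^y>0}\mathbb P[Y=y]\,\min\Big\{a^y,\ \frac{2000\,\kappa U^y}{a^y}\Big\}\;\le\;45\sqrt{\kappa U}.$$

*In particular, if the FPR and the FNR both lie in $[a,1-a]$ for some $a>0$, then $\texttt{joint}\le2000\,\kappa U/a$.*

The proof is given in Appendix A. The dual of Eq. (5) yields an additive score $F$ such that $RF\ge1$ on all excluded individuals. If every term of $F$ were bounded by $L$, the excluded mass would be at most $L\delta/a$. The difficulty is that the terms could be very large and cancel each other.

The proof handles this in two stages. First, if the groups whose terms exceed a level $L$ have small total weight, then clipping the terms at $L$ gives a score with a small first moment. Second, this moment bound implies that the total weight is still small when one more group is included. Alternating the two stages lowers $L$ to $O(\kappa)$, one group at a time, with no accumulated loss.

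## 5. Tightness of the Bound

### 5.1. Binary Classifiers

**Theorem 5.1.** *For every $\kappa\ge1$ and $a\in(0,\frac14]$, there are a population with finitely many binary attributes and proxy strength at most $\kappa$, and a binary classifier with FPR and FNR equal to $a$, such that*

$$U\le20a^2/\kappa\qquad\text{and}\qquad\texttt{joint}\ge a/4.$$

Choosing $a=\min\{\frac14,\sqrt{\kappa u/20}\}$ gives the lower bound in Eq. (1). The theorem also shows that the factor $\kappa/a$ in the linear bound has the right order.

*Proof.* For $\kappa\le10$, use Example 3.1. Otherwise, let $K:=\kappa/10>1$ and $t:=a/K$. We use attributes $G_0,G_1,\dots,G_r$, with $r$ large, and an auxiliary variable $V\in\{0,1,K\}$ that is not an attribute. Let $\rho$ be the distribution with

$$\rho(1)=3a/2,\qquad\rho(K)=t/2,\qquad\rho(0)=1-3a/2-t/2\ge\tfrac12 .$$

Let $\mathbb P[H=1]=a$, and generate the other variables as follows.

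- Given $H=1$, the pair $(G_0,V)$ equals $(1,K)$ with probability $2t$, and $(0,0)$ otherwise.
- Given $H=0$, $G_0\sim\mathrm{Bernoulli}(t)$ and $V\sim\rho$ are independent.
- Given $(H,G_0,V)$, the attributes $G_1,\dots,G_r$ are i.i.d. $\mathrm{Bernoulli}\big(\frac{1+V}{4K}\big)$.

*Separate unfairness.* We have $\mathbb E[V\mid H=1]=\mathbb E[V\mid H=0]=2a$. Hence each $G_j$ with $j\ge1$ is independent of $H$, and has zero unfairness. The group $G_0=1$ has a higher flagged rate than the group $G_0=0$. Excluding some of its flagged members equalizes the rates, so $U\le2at=20a^2/\kappa$.

*Proxy strength.* The law of $V$ given $G_0=g$ is a mixture of $\rho$ and the point mass at $Kg$. The point mass has weight $\mathbb P[H=1\mid G_0=g]\le2a\le\frac12$. Since $2a/\rho(K)=4K$ and $2a/\rho(0)\le1$, both conditional laws lie between $\rho/2$ and $5K\rho$. The other attributes depend on $G_0$ only through $V$, so Eq. (2) holds for $i=0$ with ratio $10K=\kappa$.

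For $i\ge1$, both $\mathbb P[G_i=1\mid G_{-i}]$ and $\mathbb P[G_i=1]$ lie in $[\frac1{4K},\frac12]$. The corresponding odds lie in $[\frac1{4K},1]$. By Bayes' rule, the likelihood ratios in Eq. (2) are at most $4K$.

*Joint unfairness.* Define

$$\Phi:=KG_0-V,\qquad\Phi_r:=KG_0+1-\frac{4K}{r}\sum_{j=1}^rG_j .$$

Given $(H,G_0,V)$, the difference $\Phi_r-\Phi$ has mean zero and variance at most $4K^2/r$. Choose $r$ so that $\xi:=\mathbb E|\Phi_r-\Phi|\le a^2/24$.

Suppose that $N$ is valid for all the attributes and $\mathbb P[N=1]<a/4$. Then the kept flagged mass is at least $3a/4$, and the kept unflagged mass is positive. Each attribute has the same law on these two sets, so the additive function $\Phi_r$ has the same mean on both. Since $\Phi=0$ on flagged individuals, this mean is at most $4\xi/(3a)$ in absolute value. Therefore,

$$\mathbb E[\Phi\,\mathbf 1_{H=0,N=0}]\ge-\frac{4\xi}{3a}-\xi\ge-\frac{3\xi}{a}\ge-\frac a8 .$$

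On the other hand, $\mathbb E[\Phi\mid H=0]=Kt-2a=-a$, and $-\Phi\le1+K\mathbf 1_{V=K}$. Hence

$$\mathbb E[\Phi\,\mathbf 1_{H=0,N=0}]\le-(1-a)a+\mathbb P[N=1]+(1-a)\frac{Kt}2<-\frac{(1-a)a}2+\frac a4\le-\frac a8,$$

a contradiction. ∎

### 5.2. Classifiers with a Third Outcome

The definitions of `joint` and $U$ apply unchanged when $\hat Y$ has three values, for instance when the classifier may abstain.

**Theorem 5.2.** *For every integer $m\ge3$, there are three attributes with $m+2$ values each, independent given $Y$, and a classifier with $\hat Y\in\{0,1,2\}$, such that*

$$U\le2(m+1)2^{-m}\qquad\text{and}\qquad\texttt{joint}\ge2^{-12}(m+1)^{-3}.$$

*Consequently, no bound $\texttt{joint}\le CU^c$ with universal constants $C,c>0$ holds for such classifiers.*

The construction places an ill-conditioned linear system on two rare outcomes, and uses the remaining outcome to make the attributes independent. The system is obtained by the standard device of repeated doubling.

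*Proof.* Let $Y$ be independent of everything else. Each attribute takes values in $\{0,1,2,4,\dots,2^m\}$. Write $[x]$ for a unit mass at $x$, and define the measures

$$A_j:=[(2^j,2^j,2^{j+1})]+[(0,0,0)],\qquad B_j:=[(2^j,0,2^j)]+[(0,2^j,2^j)],\qquad D:=\frac{\sum_{j=0}^mB_j}{2(m+1)},$$

$$P:=[(0,0,0)]+\sum_{j=0}^{m-1}2^{-j-1}B_j+D,\qquad Q:=[(0,0,1)]+\sum_{j=0}^{m-1}2^{-j-1}A_j+D.$$

The measures $P$ and $Q$ have the same total mass $M\in[3,4]$. Their marginals satisfy $P_1=Q_1$ and $P_2=Q_2$. For the third marginal, the sum telescopes:

$$Q_3-P_3=[1]-[0]+\sum_{j=0}^{m-1}2^{-j-1}\big([2^{j+1}]+[0]-2[2^j]\big)=2^{-m}\big([2^m]-[0]\big).$$

Moreover, $Q_i(g)\ge\frac1{2(m+1)}$ for all $i$ and $g$.

Let the attributes be independent, with laws $Q_i/M$. Every cell $x$ then has probability at least $(8(m+1))^{-3}$. Set $\lambda:=2^{-12}(m+1)^{-3}$. Since $P(x)+Q(x)\le8$, we can define the classifier by

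$$\mathbb P[G=x,\hat Y=1]=\lambda P(x),\qquad\mathbb P[G=x,\hat Y=2]=\lambda Q(x),$$

with $\hat Y=0$ on the remaining mass.

In group $(i,g)$, outcome 2 has rate $\lambda M$ and outcome 1 has rate $\lambda MP_i(g)/Q_i(g)$. Thus the first two attributes have zero unfairness. For the third, $|P_3(g)/Q_3(g)-1|\le\zeta:=2(m+1)2^{-m}\le 1$. Since $3\lambda M\le1$, the law of $\hat Y$ in each group is coordinatewise at least $(1-\zeta)\cdot(1-2\lambda M,\lambda M,\lambda M)$. Keeping exactly this part of each group shows that $U\le\zeta$.

Now let $N$ be valid for all three attributes. If it excludes all of outcome 1 or all of outcome 2, then it excludes at least $\lambda M\ge\lambda$. Otherwise, $G_3-G_1-G_2$ has the same mean on the kept parts of these two outcomes. This function vanishes on the support of $P$. It also vanishes on the support of $Q$, except at $(0,0,1)$, where it equals 1. Hence all the individuals with $G=(0,0,1)$ and $\hat Y=2$ are excluded, and their mass is $\lambda$. ∎

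## 6. Discussion

For binary classifiers and bounded proxy strength, separate audits control the joint unfairness, and the worst case has order $\min\{1,\sqrt{\kappa U}\}$. Evaluating the bound requires only the confusion matrices of each attribute's groups and a bound on $\kappa$. The predictions need not be tabulated on any intersection of groups.

The constants have not been optimized, and with the present ones the bound is numerically informative only when $\kappa U$ is very small. The bound also requires the actual unfairness values, or upper bounds on them. The lower bounds that Sabato & Yom-Tov (2020) derive from positive rates alone cannot be used in their place.

Two questions remain open. For three outcomes and independent attributes, we do not know whether `joint` tends to zero with $U$ uniformly, at a rate slower than any power. For binary classifiers, we do not know whether a similar bound holds when fairness is also required for every pair of attributes.

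## A. Proof of Theorem 4.1

Fix $y$ with $a=a^y>0$. All probabilities are conditioned on $Y=y$, and only groups with $w_{i,g}>0$ are considered. Let $\varepsilon:=\delta/a$, with $\delta$ as in Eq. (4).

**Proposition A.1.** *If $\kappa\varepsilon\le a/1000$, then an optimal solution $\theta$ of Eq. (5) satisfies $\mathbb E[1-\theta]\le615\kappa\varepsilon$.*

This implies the theorem. If the hypothesis fails, then $\texttt{joint}^y\le a<1000\kappa\varepsilon$. So in either case, by Eq. (4),

$$\texttt{joint}^y\le\min\{a,1000\kappa\varepsilon\}\le\min\{a,2000\kappa U^y/a\}\le\sqrt{2000\kappa U^y}.$$

If $a^y=0$ then $\texttt{joint}^y=0$. The theorem follows from Eq. (3) and the concavity of the square root.

For the rest of the appendix, assume that $\kappa\varepsilon\le a/1000$. In particular, $\kappa\varepsilon\le1/2000$.

### A.1. The Dual Score

The program in Eq. (5) is feasible and bounded. Let $\theta$ be optimal, and let $v:=1-\theta$. By linear programming duality, there is an additive function $F$, formed from the multipliers of the constraints, such that $\theta$ maximizes $\mathbb E[\theta(1-RF)]$ over all $0\le\theta\le1$. Thus, with probability one,

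$$RF<1\ \Rightarrow\ \theta=1,\qquad RF>1\ \Rightarrow\ \theta=0.\tag{6}$$

The constraints give $\mathbb E[\theta RT]=0$ for every additive $T$. Taking $T=F$, and using Eq. (6) and $|R|\ge1$, we get

$$\mathbb E[\theta(RF)_-]=\mathbb E[\theta(RF)_+]\le1,\qquad\mathbb E[\theta|F|]\le2.\tag{7}$$

By shifting constants, write $F=c+\sum_i\varphi_i(G_i)$ so that $0$ is a median of each $\varphi_i(G_i)$.

Averaging Eq. (2) over $g'$ shows that, for every nonnegative function $f$ of $G_{-i}$ and every set $B$ of values with $\mathbb P[G_i\in B]>0$,

$$\mathbb E[f\mid G_i=g]\le\kappa\,\mathbb E[f\mid G_i\in B].\tag{8}$$

We combine this with the median argument familiar from Lévy's inequalities.

**Lemma A.2.** *Let $T=c+\sum_i\psi_i(G_i)$, where $0$ is a median of each $\psi_i(G_i)$, and let $T_{-i}:=T-\psi_i(G_i)$. For every group $(i,g)$ and every real $s$,*

$$\mathbb E\big[|T_{-i}|\mid G_i=g\big]\le2\kappa\,\mathbb E|T|,\qquad\mathbb P[T_{-i}\le s\mid G_i=g]\le2\kappa\,\mathbb P[T\le s].$$

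*Proof.* Let $f\ge0$ be nonincreasing, and let $B:=\{\psi_i\le0\}$. Then $\mathbb P[G_i\in B]\ge\frac12$, and $f(T_{-i})\le f(T)$ whenever $G_i\in B$. By Eq. (8),

$$\mathbb E[f(T_{-i})\mid G_i=g]\le2\kappa\,\mathbb E[f(T)].$$

The same holds for nondecreasing $f\geq 0$, using $B:=\{\psi_i\ge0\}$. Apply this to $x_+$, $x_-$ and $\mathbf 1_{x\le s}$. ∎

### A.2. Clipping the Score

Call a group *high* if $\varphi_i(g)>0$, and *low* if $\varphi_i(g)<0$. For a set of groups $\mathcal A$, let $W_+(\mathcal A)$ and $W_-(\mathcal A)$ be the sums of $w_{i,g}$ over its high groups and its low groups, respectively. Define

$$\omega(\mathcal A):=W_+(\mathcal A)/a+W_-(\mathcal A).$$

A pair $(\mathcal A,L)$ is *admissible* if:

1. $L\ge300\kappa$;
2. $|\varphi_i(g)|\ge L$ for groups in $\mathcal A$, and $|\varphi_i(g)|\le L$ for all other groups;
3. $\omega(\mathcal A)\le15\varepsilon$.

Given an admissible pair, let $\psi_i$ be $\varphi_i$ clipped to $[-L,L]$. Then $0$ is a median of $\psi_i(G_i)$. Define

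$$T:=c+\sum_i\psi_i(G_i),\qquad S:=\mathbb E|T|,\qquad Z:=\mathbb E[v|RT|].$$

Let $O$ be the event that the individual belongs to some group in $\mathcal A$. Then $\mathbb P[O]\le15\varepsilon$, and $T=F$ outside $O$.

**Lemma A.3.** *If $(\mathcal A,L)$ is admissible, then $\kappa S\le L/60$ and $Z\le2L\varepsilon$.*

*Proof.* Write $\omega=\omega(\mathcal A)$. Since $\mathbb E[\theta RT]=0$ and $\mathbb E[R]=0$,

$$\mathbb E[vRT]=\mathbb E[RT]=\frac1a\sum_{i,g}w_{i,g}(b_{i,g}-a)\psi_i(g)\le L\varepsilon.$$

Consider an individual with $v>0$ and $RT<0$. By Eq. (6), $RF\ge1$. There are two cases.

- If $H=1$, then $T<0<F$. Some term was clipped from above, so the individual is in a high group $(i,g)\in\mathcal A$. Then $T=L+T_{-i}<0$, and so $|RT|\le|T_{-i}|/a$.
- If $H=0$, then $F<0<T$. The individual is in a low group $(i,g)\in\mathcal A$. Then $T=-L+T_{-i}>0$, and so $|RT|\le|T_{-i}|$.

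Summing over the groups in $\mathcal A$ and applying Lemma A.2 gives $\mathbb E[v(RT)_-]\le2\kappa S\omega$. Therefore,

$$Z=\mathbb E[vRT]+2\,\mathbb E[v(RT)_-]\le L\varepsilon+4\kappa S\omega.\tag{9}$$

Lemma A.2 also gives $\mathbb E[|T|\mathbf 1_O]\le\omega(L+2\kappa S)$. Combining this with Eqs. (7) and (9),

$$S\le\mathbb E[v|T|]+\mathbb E[\theta|F|]+\mathbb E[|T|\mathbf 1_O]\le Z+2+\omega(L+2\kappa S)\le2+16L\varepsilon+90\kappa\varepsilon S.$$

Multiply by $\kappa$, and use $\kappa\le L/300$ and $\kappa\varepsilon\le1/2000$. This gives $0.955\,\kappa S\le L/150+L/125$, and so $\kappa S\le L/60$. Substituting into Eq. (9) gives $Z\le2L\varepsilon$. ∎

### A.3. Adding One Group

**Lemma A.4.** *Let $(\mathcal A,L)$ be admissible, and let $\mathcal A'$ be obtained from $\mathcal A$ by adding one group with $|\varphi_i(g)|=L$. Then $\omega(\mathcal A')\le15\varepsilon$.*

*Proof.* Let $T,S,Z,O$ be defined from $(\mathcal A,L)$.

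*High groups.* We first bound the probability of the event $\Lambda:=\{F\le-L/2\}$. On $\Lambda$, unflagged individuals have $RF>1$, and so $\theta=0$. Flagged individuals in $\Lambda$ have $(RF)_-\ge L/(4a)$. By Eq. (7), $\mathbb E[\theta\mathbf 1_\Lambda]\le4a/L$. On $\Lambda\setminus O$ we have $|RT|\ge L/2$, so by Lemma A.3,

$$\mathbb E[v\mathbf 1_\Lambda]\le\mathbb P[O]+2Z/L\le19\varepsilon.$$

Adding the two bounds,

$$\mathbb P[\Lambda]\le\frac a\kappa\Big(\frac4{300}+\frac{19}{1000}\Big)\le\frac a{20\kappa}.$$

Let $(i,g)\in\mathcal A'$ be high, so that $\varphi_i(g)\ge L$. By Lemma A.2 applied to $F$, at most a fraction $a/10$ of this group has $F_{-i}\le-L/2$. The rest of the group has $F>1$. There, by Eq. (6), flagged individuals have $\theta=0$ and unflagged individuals have $\theta=1$.

It follows that $\mathbb E[\theta H\mid G_i=g]\le a/10$. The constraint in Eq. (5) states that this expectation equals $a\,\mathbb E[\theta\mid G_i=g]$. Hence $\mathbb E[\theta\mid G_i=g]\le1/10$, and

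$$1-b_{i,g}\le\mathbb E[\theta\mid G_i=g]+a/10\le3/20.$$

Thus $b_{i,g}-a\ge1/3$ for every high group in $\mathcal A'$. By the definition of $\delta$,

$$W_+(\mathcal A')\le3\delta=3a\varepsilon.\tag{10}$$

*Low groups.* For a low group $(i,g)\in\mathcal A'$, define the event

$$E_{i,g}:=\big\{G_i=g,\ H=0,\ T_{-i}\le L/2,\ \text{and }(j,G_j)\notin\mathcal A\text{ for all }j\ne i\big\}.$$

These events are pairwise disjoint. This is clear for two groups of the same attribute. For two groups of different attributes, at least one belongs to $\mathcal A$, and the event of the other forbids membership in it.

On $E_{i,g}$ we have $F_{-i}=T_{-i}$, and so $F\le T\le-L/2$. Hence $v=1$ and $|RT|\ge L/2$ there. Therefore,

$$\sum_{\text{low }(i,g)\in\mathcal A'}\mathbb P[E_{i,g}]\le2Z/L\le4\varepsilon.$$

Conditioned on $G_i=g$, we have three estimates.

- The probability that $H=0$ is at least $\frac12-|b_{i,g}-a|$.
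- The probability that $T_{-i}>L/2$ is at most $4\kappa S/L\le1/15$, by Markov's inequality and Lemmas A.2 and A.3.
- The probability that $(j,G_j)\in\mathcal A$ for some $j\ne i$ is at most $15\kappa\varepsilon\le15/2000$, by Eq. (8) with $B$ the set of all values.

Thus $\mathbb P[E_{i,g}]\ge w_{i,g}\big(\frac25-|b_{i,g}-a|\big)$. Summing gives $\frac25W_-(\mathcal A')-\delta\le4\varepsilon$. Since $\delta\le\varepsilon/2$, we get $W_-(\mathcal A')\le12\varepsilon$. Together with Eq. (10), this proves the lemma. ∎

### A.4. Proof of Proposition A.1

List the groups with $|\varphi_i(g)|\ge300\kappa$ in nonincreasing order of $|\varphi_i(g)|$, breaking ties arbitrarily. Let $L_1\ge\dots\ge L_n$ be these absolute values, where $n\ge0$, and let $L_{n+1}:=300\kappa$. Let $\mathcal A_j$ consist of the first $j$ groups.

Each pair $(\mathcal A_j,L_{j+1})$ satisfies the first two conditions of admissibility. The third holds for $j=0$, since $\mathcal A_0$ is empty, and Lemma A.4 carries it from $j$ to $j+1$. Hence $(\mathcal A_n,300\kappa)$ is admissible.

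Define $T,Z,O$ from this last pair. Outside $O$, Eq. (6) shows that $v>0$ implies $RT=RF\ge1$. By Lemma A.3,

$$\mathbb E[v]\le\mathbb P[O]+Z\le15\varepsilon+600\kappa\varepsilon\le615\kappa\varepsilon.\qquad∎$$
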